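\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathsf{E}}
\newcommand{\head}[1]{\medskip\noindent\emph{#1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Reliability of pulse-coupled oscillators when pulses and input do not commute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a finite, strongly connected network of pulse-coupled phase oscillators repeats its spike times when the same independent white-noise inputs are presented again. The oscillators may be sub- or super-threshold. Their response is assumed to vanish on a refractory arc around the firing phase and to be positive elsewhere. If instantaneous pulses commute with the input, we prove that weakly coupled networks are reliable. If the commutator is nonzero at almost every responsive phase on every connection, the network is unreliable however weak the coupling. An error $\delta$ in a non-refractory initial state then reaches the spike times after a time asymptotically proportional to $\log\log(1/\delta)$. For such non-commuting pulses of width $\tau$ and bounded strength $g$, the top Lyapunov exponent changes sign at $g$ of order $\sqrt\tau$. As $g/\sqrt\tau\to\infty$, every exponent divided by $\log(g/\sqrt\tau)$ has a limit given by a last-passage problem on the spike raster.
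\end{abstract}

\maketitle

A nonlinear oscillator driven by a fluctuating signal tends to forget its initial state, so that copies sharing the signal fall into step \cite{book}. In a neuron this appears as reliability: a repeated input evokes the same spike times on every trial \cite{mainen}. For one phase oscillator it is explained by a negative Lyapunov exponent \cite{tt,baxendale}. Teramae and Fukai \cite{tf} asked whether reliability survives in a recurrent network. From a linearization and a closure approximation they predicted that it does, until the variance of the recurrent input exceeds that of the external one. They left open a theory covering sub-threshold neurons and correlated firing, and they raised the question whether delta pulses are pathological. Lin, Shea-Brown and Young \cite{lsy} proved that a pair with one-way coupling has no positive exponent. They found unreliability numerically in a recurrent pair and traced it to shear. Later simulations found it in large driven networks \cite{lajoie}.

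Here we prove that the existence of a reliable phase depends on whether the pulses commute with the input. We treat finite, strongly connected networks with independent white-noise inputs and a nonnegative response curve that vanishes exactly on a refractory arc. The input need not be weak, nor the firing asynchronous. Commuting pulses give a reliable phase. If the commutator is almost everywhere nonzero off the refractory arc, instantaneous pulses give none, and for pulses of width $\tau$ the exponent is already positive at couplings of order $\sqrt\tau$. The reason is that a timing error $\eta$ produces an error of order $\sqrt\eta$ in the target, and feedback iterates the square root.

Three ingredients have precedents. The commutation condition is one of the sufficient conditions of Holberg and Salvi \cite{hs} for differentiability of event-driven stochastic equations over finite times. Iterated square roots govern compositions of independent Brownian motions \cite{turban,ck}. Growth rates of max-plus random matrix products are classical \cite{cohen}.

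Phases lie on $\mathbb R/2\pi\mathbb Z$, and an oscillator fires when its phase reaches $0$. Fix $0<a<\pi$ and put $a'=2\pi-a$. We call $R=[-a,a]$ the refractory arc and $A=(a,a')$ the active arc. Without coupling,
\begin{equation}
 d\phi_i=f(\phi_i)\,dt+Z(\phi_i)\circ dW_i ,
 \label{eq:free}
\end{equation}
where $W_1,\dots,W_N$ are independent Brownian motions and $f,Z$ are smooth. We assume throughout that
\begin{equation}
 f=1,\ Z=0\ \text{on }R,\qquad Z>0\ \text{on }A .
 \label{eq:assume}
\end{equation}
The input amplitude is included in $Z$. The sign of $f$ on $A$ is arbitrary, so sub-threshold neurons are allowed. The connections $j\to i$ form a fixed strongly connected directed graph on $N\ge2$ vertices, without self-connections.

With \emph{instantaneous pulses}, Eq.~(\ref{eq:free}) holds between spikes, and a spike of $j$ sends each target phase $\phi_i$ to $K_{ij}(\phi_i)$. Here $K_{ij}$ is a smooth diffeomorphism fixing every point of $R$. Simultaneous spikes are delivered in index order. With \emph{pulses of width} $\tau\in(0,a/2]$, the drift $f$ is replaced by
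\begin{equation}
 V_i=f(\phi_i)+g\sum_{j\to i}Y_{ij}(\phi_i)\,p_\tau(\phi_j),\qquad g\ge0 .
 \label{eq:smooth}
\end{equation}
The $Y_{ij}$ are smooth and vanish on $R$, and $p_\tau(y)=\tau^{-1}p(y/\tau)$. The shape $p$ is smooth, positive on $(0,1)$, zero elsewhere, and has integral one.

Write $e^{sY}$ for the flow of $Y$, and $h^*Y=(Y\circ h)/h'$. The two commutators are
\begin{equation}
 \kappa_{ij}=K_{ij}'Z-Z\circ K_{ij},\qquad [Z,Y]=ZY'-YZ' .
\end{equation}
We call the pulses \emph{non-commuting} if $\kappa_{ij}$, respectively $[Z,Y_{ij}]$, is nonzero almost everywhere in $A$ for every connection.

Two trials $\phi,\tilde\phi$ share the inputs and differ in their initial states. Put $\psi_i=\tilde\phi_i-\phi_i\in(-\pi,\pi]$ and $\Delta=\max_i|\psi_i|$. A spike of either trial is an \emph{$\epsilon$-miss} if the same oscillator does not fire within time $\epsilon$ of it in the other trial.

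Our constants come from a game on the raster of one trial with instantaneous pulses. Place tokens on a set $I$ of $k$ oscillators. When $j$ fires, a token on $j$ may stay, or move to a target that is active and holds no token. Let $H_I(t)$ be the largest possible number of moves up to time $t$. Lemma 3 below shows that the \emph{relay rate}
\begin{equation}
 \rho_k=\lim_{t\to\infty}\E H_I(t)/t
\end{equation}
exists and is independent of $I$ and of the initial state. It is positive for $1\le k<N$, and $\rho_0=\rho_N=0$.

\head{Theorem 1} Assume (\ref{eq:assume}), strong connectivity and instantaneous pulses.

(a) Let $K_{ij}=e^{gw_{ij}Z}$ with fixed real $w_{ij}$. There is $g_0>0$ such that, for $0\le g\le g_0$ and any two initial states, almost surely there are only finitely many $\epsilon$-misses for each $\epsilon>0$.

(b) Let the pulses be non-commuting. There are $\epsilon_*,c>0$ such that, for any two distinct initial states, almost surely at least $ct$ $\epsilon_*$-misses occur up to time $t$, for all large $t$.

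(c) In case (b), fix $\phi(0)\in A^N$ and $0<\epsilon\le\epsilon_*$. As $\Delta(0)=\delta\downarrow0$, the time $t_\epsilon$ of the first $\epsilon$-miss satisfies
\begin{equation}
 \frac{t_\epsilon}{\log_2\log(1/\delta)}\to\frac1{\rho_1}\quad\text{in probability.}
 \label{eq:horizon}
\end{equation}

\head{Theorem 2} Assume (\ref{eq:assume}), strong connectivity and pulses of width $\tau$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the Lyapunov exponents of any ergodic stationary measure, and put $\Gamma=g/\sqrt\tau$.

(a) Let the pulses be non-commuting. If $g\to g_*\in[0,\infty)$ and $\Gamma\to\infty$, then for every $k$
\begin{equation}
 \lambda_k=\bigl(\rho_k-\rho_{k-1}+o(1)\bigr)\log\frac g{\sqrt\tau},
 \label{eq:spectrum}
\end{equation}
where the relay rates are those of the same graph with $K_{ij}=e^{g_*Y_{ij}}$.

(b) Let the pulses be non-commuting. For each $\bar g$ there are $c,C>0$, independent of $\tau$, such that $\lambda_1<0$ for $g\le c\sqrt\tau$ and $\lambda_1>0$ for $C\sqrt\tau\le g\le\bar g$.

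(c) If $Y_{ij}=w_{ij}Z$, there is $c>0$, independent of $\tau$, such that $\lambda_1<0$ for $g\le c$.
\medskip

Both cases occur in common models. In the voltage coordinate $v=\int d\phi/Z$, the identity $\kappa\equiv0$ says that $K$ is a translation. The commuting pulses are therefore exactly the current pulses of Theorem 1(a).

A conductance synapse has $Y=(v_{\rm rev}-v_0)Z$, where $v_0(\phi)$ is the smooth voltage along the cycle. Then $[Z,Y]=-v_0'Z^2$, so it is non-commuting if $v_0'>0$ on $A$. So is its instantaneous version $K=e^{gY}$ for $g\ne0$, since
\begin{equation}
 \kappa/K'=Z-K^*Z=\int_0^g(e^{sY})^*[Z,Y]\,ds .
\end{equation}

Finally, take the rule $K(\phi)=\phi+gZ(\phi)$ from Eqs.~(3) and (5) of Ref.~\cite{tf}, with $0<|g|\max|Z'|<1$. It has $\kappa=-\frac12g^2Z^2Z''+O(g^3)$. At the last maximum point of $Z$ in the direction of the kick, $\kappa>0$. If $Z$ is analytic on $A$, the zeros of $\kappa$ in $A$ are therefore isolated, and the rule is non-commuting.

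We begin the proofs with three basic facts. Constants $c,C$ may change from line to line.

First, an oscillator enters $R$ only at $-a$ and crosses it at unit speed, whatever its inputs. Its spikes are more than $2a$ apart, so the network fires at most $C(1+t)$ times in time $t$. The present state determines all spikes within time $a$ of the present.

Second, let $\Phi^i_{r,s}$ be the flow of Eq.~(\ref{eq:free}). Standard flow estimates \cite{kunita}, composed over unit intervals, give a variable $\Xi_t\ge2$ with $\E\Xi_t^q\le e^{C_q(1+t)}$ for every $q$. It depends on the inputs up to time $t$, and for all $i$ and $0\le r<s\le t$ it bounds
\begin{equation}
 |\Phi'|^{\pm1},\quad|\Phi''|,\quad\|\Phi-{\rm id}\|_{C^1}/(s-r)^{1/3},
 \label{eq:xi}
\end{equation}
where $\Phi=\Phi^i_{r,s}$.

Third, the Doss--Sussmann substitution $\phi_i=e^{W_iZ}(y_i)$ \cite{doss} turns the equation of one oscillator into an ordinary one. By Gronwall's inequality, its path on a bounded interval depends continuously on $W_i$ in the supremum norm. This is uniform in the initial phase, in the times of the boundedly many pulses, and in $\tau$ and $g\le\bar g$. Hence an outcome achieved with room to spare by a piecewise linear \emph{control}, used in place of $W_i$, has positive probability.

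\head{Lemma 1} There is a compact arc $B\subset A$ such that $\Pr(\phi(4a)\in B^N)\ge c$ for every initial state $x$. This holds for both kinds of pulses, uniformly in $\tau$ and $g\le\bar g$.

\head{Proof} The $K_{ij}$ fix $R$ and the $Y_{ij}$ vanish there. So all pulses received during $[0,4a]$ together change the distance to either end of $A$ by at most a fixed factor $C_1$. Since $f\ge1/2$ near $R$, there is $d>0$ such that, under a control of slope zero, every phase in $(a'-d,a')$ enters $R$ before time $a/2$. Choose $M$ with $f-MZ<0$ on $[a'-d,a'-d/(2C_1)]$.

Give oscillator $i$ the slope $-M$, except that the slope is zero during $[0,a]$ if $x_i\in(a'-d,2\pi)$. An oscillator of this exceptional kind is in $R$ at time $a$ and leaves by time $5a/2$. Under the slope $-M$, a phase that has been in $[0,a'-d]$ cannot pass $a'-d/C_1$. Thus all oscillators are active after time $5a/2$. Since $f-MZ\ge1/2$ near $a$, their distance from $a$ at time $4a$ is bounded below. These bounds hold for all pulse times, and they persist, slightly weakened, for inputs near the controls.\done

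Given a multiple $T$ of $4a$, we cut time into \emph{blocks}. Let $S_0$ be the first multiple of $4a$ at which $\phi\in B^N$, and $S_{n+1}$ the first such multiple that is at least $S_n+T$. Conditionally on the past, $S_{n+1}-S_n-T$ has an exponential tail with constants independent of $T$.

Until the proof of Theorem 2, pulses are instantaneous. List $t$ and all spike times up to $t+a$, with multiplicity. Let $m_t$ be the smallest gap in this list, capped at $a$.

\head{Lemma 2} The map $\phi(0)\mapsto\phi(t)$ is injective. For $t\ge a$, uniformly for $\phi(0)$ in a compact subset of $A^N$,
\begin{equation}
 \Pr(m_t\le u)\le e^{C(1+t)}\sqrt u .
 \label{eq:gap}
\end{equation}
For $\phi(0)\in A^N$, almost surely no target receives a spike while its phase is in a prescribed null subset of $[a,a']$.

\head{Proof} Consider a window of length $h\le a/2$. The oscillators that fire are those with initial phase in $[-h,0)$, equivalently with final phase in $[0,h)$. They advance by $h$. Given their phases, every other phase undergoes a diffeomorphism. This proves injectivity. By Fubini's theorem and (\ref{eq:xi}), the map shrinks volumes by at most a factor that has finite mean and depends only on the inputs in the window. Therefore an upper bound on a density grows by at most $e^{C(1+t)}$ in time $t$.

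No spike occurs before time $a$. Up to time $r\le a$, outside an event of probability $Ce^{-c/r}$, all phases stay in a compact part of $A$, where the diffusion is nondegenerate. This part of the law has density at most $Cr^{-N/2}$. Taking $r$ proportional to $|G|^{1/N}$ gives
\begin{equation}
 \Pr(\phi(t)\in G)\le e^{C(1+t)}|G|^{1/2},\qquad t\ge a,
 \label{eq:density}
\end{equation}
for every Borel set $G$ of volume $|G|$. If $m_t\le u<a/4$, either a phase is within $u$ of $0$ at time $t$, or two phases are within $u$ of each other at a multiple of $a/2$ in $[a,t+2a]$. This gives (\ref{eq:gap}).

By (\ref{eq:density}), the state at the start of each window after time $a$ has a density. Fix the inputs in the window and the phases of the firing oscillators, which stay in the interior of $R$. The phase of any other target at a spike is a diffeomorphic image of its initial phase, so it avoids the null set almost surely.\done

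Let $H^+$ and $H^-$ be the maximum and minimum of $H_I$ over $|I|=k$.

\head{Lemma 3} There are numbers $\rho_k$, positive for $1\le k<N$, such that $|\E H^\pm(t)-\rho_kt|\le C$ for all $t$ and all initial states.

\head{Proof} From $B^N$ there is no spike for time $a$, and the transition density on $B^N$ at time $a$ is bounded below. With Lemma 1 this is Doeblin's condition. So there is a unique stationary law $\mu$, and two copies with suitably coupled inputs coincide after a time of bounded mean. Tokens may wait, and each spike allows at most one move. Hence $\E H^+(t)$ is within $C$ of $\E_\mu H^+(t)$.

From $B^N$, a control can make one chosen oscillator fire while the others stay in $A$, and return all phases to the interior of $B$ at time $4a$. By compactness the probability of this outcome is bounded below. Call a \emph{sweep} a sequence of $N^2$ rounds in which all oscillators fire in turn, with all targets active. From any state, a sweep occurs within a fixed time with probability bounded below.

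A sweep can turn any token configuration into any other. Indeed, take a simple directed path from a site that must be emptied to one that must be filled. Move the front token on it to the end, and each following token to the former place of the one ahead. This takes fewer than $N$ moves and is needed at most $N$ times. If the first sweep ends at time $\zeta$, it follows that
\[
 H^-(t)\ge H^+(t)-C(1+\zeta).
\]
Hence $\E(H^+-H^-)\le C$. Now $\E_\mu H^+$ is subadditive and $\E_\mu H^-$ is superadditive, so they have a common rate with $\E_\mu H^-(t)\le\rho_kt\le\E_\mu H^+(t)$. For $1\le k<N$ a sweep allows a move from every configuration, and therefore $\rho_k>0$.\done

We now compare two trials across one spike, following the bookkeeping of Ref.~\cite{tf}. Let $j$ fire at time $s$ in one trial and at $s+\eta$ in the other, with no other spike in between and $\eta=|\psi_j|<a$. For a target $i$, put $K=K_{ij}$, $\Phi=\Phi^i_{s,s+\eta}$ and $y=\phi_i(s-)$. One trial applies $\Phi\circ K$ and the other $K\circ\Phi$. The differences before and after the pair of spikes satisfy
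\begin{equation}
 \psi_i^+=\theta\psi_i^-\pm(K\circ\Phi-\Phi\circ K)(y),
 \label{eq:kick}
\end{equation}
where $\theta$ is the derivative of one of the two compositions at an intermediate point. The difference $\psi_j$ is unchanged. By (\ref{eq:xi}), the last term is at most $C\Xi_t\eta^{1/3}$ in absolute value. Moreover $y$ and $\eta$ are known at the stopping time $s$, so the It\^o--Taylor expansion gives
\begin{equation}
 (K\circ\Phi-\Phi\circ K)(y)=\kappa_{ij}(y)\sqrt\eta\,\mathcal N+O_P(\eta),
 \label{eq:root}
\end{equation}
with $\mathcal N$ standard Gaussian and independent of the past. Here $O_P$ and $o_P$ denote orders in probability. We write $X\asymp X'$ if each is $O_P$ of the other.

The square root in (\ref{eq:root}) suggests the variables
\[
 L=\log(2\pi e/\Delta)>1,\qquad U=\log_2L>0 .
\]

\head{Lemma 4} Let $\phi(0)\in A^N$, $\Delta(0)>0$ and $t\ge a$. There is a variable $Q_t$, determined by the first trial and the inputs up to time $t$, such that
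\[
 |U(t)-U(0)|\le Q_t,\qquad\E Q_t^4\le C(1+t)^4,
\]
uniformly on compact subsets of $A^N$. Suppose also that $\epsilon\le a$ and $U(0)\ge Q_t+\log_2\log(2\pi e/\epsilon)$. Then up to time $t$ the trials fire the same spikes in the same order, and $\Delta<\epsilon$ except between paired spikes. In particular there is no $\epsilon$-miss.

\head{Proof} Let $n\le C(1+t)$ be the number of spikes of the first trial. A phase in $R$ equals the time relative to its spike. So as long as the differences outside spike pairs stay below $m_t/3$, the spikes pair off in the same order and (\ref{eq:kick}) applies. One pair, with the adjacent free motion, then turns $\Delta$ into at most $\Xi\Delta^{1/3}$, where $\Xi=C\Xi_t^C$. It thus turns $L$ into at least $L/3-\log\Xi$. Put
\begin{align*}
 \Theta&=2\log\Xi+\log(6\pi e/m_t),\\
 Q_t&=(n+1)\log_23+\log_2(1+\Theta).
\end{align*}
If $L(0)>3^{n+1}\Theta$, induction over the spikes gives $L\ge3^{-n-1}L(0)-2\log\Xi$ outside all pairs. This proves the claim about $\epsilon$. It also shows that in every case
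\[
 L(0)\le3^{n+1}(\Theta+L(t))\le2^{Q_t}L(t).
\]
Since $\psi_j$ is unchanged, (\ref{eq:kick}) can be solved for $\psi_i^-$. The same induction, run backward from $t$, gives $L(t)\le2^{Q_t}L(0)$. Finally $\E\Theta\le C(1+t)$ by (\ref{eq:gap}), which gives the moment bound.\done

By the Cauchy--Schwarz inequality and the exponential tail of the block lengths, the variable $Q$ of a whole block has conditional second moment bounded in terms of $T$. The same is then true of the increments of $U(S_n)$.

\head{Lemma 5} Let the pulses be non-commuting. For each $T$ there is $u_T$ such that, whenever $\phi(0)\in B^N$ and $u_T\le U(0)<\infty$,
\begin{equation}
 \bigl|\E[U(S_1)-U(0)]+\rho_1T\bigr|\le C,
 \label{eq:drift}
\end{equation}
with $C$ independent of $T$.

\head{Proof} By compactness it suffices to treat a sequence of initial pairs converging to $(x,x)$ with $x\in B^N$. Call the trajectory from $x$ the reference, and fix $t\ge T$. By Lemma 4, both trials eventually fire the reference spikes in the reference order, and the target phases converge. By Lemma 2, each reference target is either in the interior of $R$, where its difference is unchanged, or at a point of $A$ where $\kappa_{ij}\ne0$. In the second case (\ref{eq:xi}), (\ref{eq:kick}) and (\ref{eq:root}) give
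\[
 \psi_i^+=K'(y)\psi_i^-\pm\kappa_{ij}(y)\sqrt\eta\,\mathcal N+o_P(|\psi_i^-|+\sqrt\eta).
\]
For all real $\alpha,\beta$, the Gaussian density gives
\begin{equation}
 \Pr\bigl(|\alpha+\beta\mathcal N|<u\max(|\alpha|,|\beta|)\bigr)\le Cu .
 \label{eq:anti}
\end{equation}
Applied conditionally on the past, this excludes cancellation:
\[
 |\psi_i^+|\asymp\max(|\psi_i^-|,|\psi_j|^{1/2}).
\]
Free motion changes each difference by a factor $\asymp1$. Iterating over the boundedly many spikes, we obtain
\begin{equation}
 \Delta(t)\asymp\max_i|\psi_i(0)|^{2^{-H_{\{i\}}(t)}},
\end{equation}
where $H$ refers to the reference raster. Hence, with $k=1$,
\[
 H^-(t)-o_P(1)\le U(0)-U(t)\le H^+(t)+o_P(1).
\]
This also holds at $t=S_1$, which is tight and takes values in a discrete set. Furthermore $H^-(S_1)\ge H^-(T)$ and $H^+(S_1)\le H^+(T)+C(1+S_1-T)$. The second moment bound allows us to take expectations, and Lemma 3 gives (\ref{eq:drift}).\done

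\head{Proof of Theorem 1(b)} Fix $T$ so large that the drift in (\ref{eq:drift}) is at most $-1$, and that from $B^N$ every oscillator fires before $T-a$ with probability at least $3/4$. By injectivity $U(S_n)$ is finite. Below $u_T$ its drift is at most some $C_2>0$, and its martingale part is $o(n)$ almost surely. Since $U>0$, the indices with $U(S_n)<u_T$ have lower density at least $1/(1+C_2)$.

Consider a block starting in such a state, and shift its start to time $0$. Suppose that every oscillator fires before $T-a$, that $m_T>3\epsilon$, and that there is no $\epsilon$-miss in $(0,T]$. Then the spikes pair off in order with delays $\eta\le\epsilon$, and $|\psi_i|\le\epsilon$ at the first spike of $i$. Solving (\ref{eq:kick}) backward for oscillator $i$ alone gives
\[
 |\psi_i(0)|\le(C\Xi_T)^{C(1+T)}\epsilon^{1/3}
\]
for every $i$. But $U(0)<u_T$ bounds $\Delta(0)$ below. For a sufficiently small $\epsilon=\epsilon_*<a$, the block therefore contains an $\epsilon_*$-miss with conditional probability at least $1/2$. This event is known by the end of the block. The martingale strong law, which also gives $\limsup S_n/n\le T+C$, completes the proof.\done

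\head{Proof of Theorem 1(c)} Put $u=\log_2\log(1/\delta)$, fix $0<\beta<1$, and use blocks with a new, large $T$. By Lemma 4, $U(S_0)=u+O_P(1)$. Over $O(u)$ blocks, the martingale parts of $U(S_n)$ and $S_n$, and the largest $Q$, are $o_P(u)$. Until $U(S_n)$ first falls below $u_T$, Lemma 5 gives
\[
 |U(S_n)-u+n\rho_1T|\le Cn+o_P(u),
\]
while $nT\le S_n\le n(T+C)+o_P(u)$.

For large $T$, two things then hold with probability tending to one. First, $U(S_n)\ge\beta u/2$ for all blocks that begin before $(1-\beta)u/\rho_1$. By Lemma 4 there is no $\epsilon$-miss before that time. Second, $U(S_n)<u_T$ at some $S_n\le(1+\beta)u/\rho_1$. From there an $\epsilon_*$-miss occurs within time $O_P(1)$. Indeed, the argument for (b), with Chebyshev's inequality replacing the strong law, is uniform over initial pairs with $\phi\in B^N$ and bounded $U$. Since $\beta$ is arbitrary, (\ref{eq:horizon}) follows.\done

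For the reliable cases we need the contraction of one oscillator. We use Baxendale's theorem \cite{baxendale}: if no probability measure is preserved by almost every map of a smooth stochastic flow on a compact manifold, then some ergodic stationary measure has a negative sum of exponents.

The Doeblin argument above gives Eq.~(\ref{eq:free}) a unique stationary law $\mu_1$, with $\mu_1(B)>0$. A preserved measure would equal $\mu_1$. Controls of large negative slope carry $B$ into infinitely many disjoint arcs accumulating at $a$. Each would have mass at least $\mu_1(B)$, which is impossible. So the exponent $\lambda_0$ of one oscillator is negative.

Now $\log\Phi_{0,T}'(y)$ is the time integral of a bounded function of the phase, plus a martingale with bounded rate. By Doeblin's condition, $T^{-1}\log\Phi_{0,T}'(y)\to\lambda_0$ in $L^1$, uniformly in $y$. We can thus choose $T$ with
\begin{equation}
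 \sup_x\E\max_i\log(\Phi^i_{0,T})'(x_i)\le-2 .
 \label{eq:contract}
\end{equation}

\head{Proof of Theorem 1(a)} Let $\chi$ vanish outside $[0,a/2]$, equal one on $[0,a/4]$, and be smooth except for its jump at $0$. Put
\[
 \gamma_i=g\sum_{j\to i}w_{ij}\chi(\phi_j),\qquad\hat\phi_i=e^{-\gamma_iZ}(\phi_i).
\]
These phases agree with the old ones on $R$ and have no jumps. They obey Eq.~(\ref{eq:free}) with the additional drift
\[
 gb_i=(e^{\gamma_iZ})^*f-f-gZ\sum_{j\to i}w_{ij}\chi'(\hat\phi_j),
\]
where $\chi'$ omits the jump. For $g\le1$, the function $b_i(\hat\phi)$ is bounded, and Lipschitz apart from bounded jumps across $\hat\phi_j=0$.

Let $\hat\Delta$ be the distance between the trials in the new phases. Two phases at distance $\eta<a$ straddle $0$ for a time at most $\eta$ per spike. So the values of $b_i$ in the two trials differ by at most $\ell(t)\hat\Delta(t)$, where $\int_0^T\ell\,dt\le C(1+T)$.

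The variable $y_i=(\Phi^i_{0,t})^{-1}(\hat\phi_i)$ satisfies $\dot y_i=gb_i/(\Phi^i_{0,t})'(y_i)$. Write $\Xi$ for a constant multiple of a power of $\Xi_T$. Up to time $T$, each $y_i$ moves by at most $g\Xi$. By Gronwall's inequality, the distance between the trials in these variables grows by at most $e^{g\Xi}$. Using (\ref{eq:xi}) and enlarging $\Xi$, we find
\begin{align}
 \log\frac{\hat\Delta(T)}{\hat\Delta(0)}\le{}&\max_i\log(\Phi^i_{0,T})'(\hat\phi_i(0))\nonumber\\
 &+(g+\hat\Delta(0))\,\Xi .
\end{align}
Take $T$ from (\ref{eq:contract}) and $\delta_0$ with $2\delta_0\E\Xi\le1$. While $g,\hat\Delta\le\delta_0$, the increments of $\log\hat\Delta(nT)$ are dominated by variables with conditional mean at most $-1$ and bounded variance. The martingale maximal inequality and strong law give $\delta_1>0$, independent of $g$, such that $\hat\Delta(nT)$ decays exponentially with probability at least $1/2$ if $\hat\Delta(0)\le\delta_1$. The increase of $\log\hat\Delta$ within each step is bounded by independent, identically distributed integrable variables. So the decay holds in continuous time too.

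At $g=0$, a large negative slope brings any two given phases close to $a$ at time $4a$. By compactness, $\Pr(\hat\Delta(4a)<\delta_1/2)$ is bounded below over all initial pairs. Coupling changes $\hat\phi(4a)$ by at most $gC\Xi_{4a}^C$, so for small $g$ the same is true of $\Pr(\hat\Delta(4a)<\delta_1)$. Thus $\hat\Delta\to0$ has probability bounded below from every pair. By the Markov property and L\'evy's zero--one law, it has probability one. Since $\hat\phi_i=\phi_i$ on $R$, the differences of spike times tend to zero.\done

For pulses of finite width the flow is smooth, and $\psi$ now denotes a tangent vector. Put
\[
 \hat\psi_i=\psi_i-g\sum_{j\to i}Y_{ij}(\phi_i)p_\tau(\phi_j)\psi_j .
\]
The correction is a matrix with square zero, because an emitting oscillator lies in $R$. For fixed $\tau$ this change of frame and its inverse are bounded, so the exponents are unchanged. While $j$ emits, $\dot\phi_j=1$ and $\psi_j=\hat\psi_j$ is constant. On differentiating, the terms with $p_\tau'$ cancel, and we obtain the exact linearized equation
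\begin{align}
 d\hat\psi_i={}&\hat\psi_i\,(V_i'\,dt+Z'\circ dW_i)\nonumber\\
 &-g\sum_{j\to i}p_\tau(\phi_j)\hat\psi_j\,[V_i,Y_{ij}]\,dt\nonumber\\
 &-g\sum_{j\to i}p_\tau(\phi_j)\hat\psi_j\,[Z,Y_{ij}]\circ dW_i .
 \label{eq:linear}
\end{align}
Primes and brackets act on $\phi_i$.

In a window of length at most $a/2$, every emitting oscillator stays in $R$. The propagator is therefore ${\rm diag}(J_i)(1+\xi)$ with $\xi^2=0$. Here $J_i$ solves the equation given by the first line of (\ref{eq:linear}), starting from one, and in It\^o form
\begin{equation}
 \xi_{ij}=-g\int p_\tau(\phi_j)J_i^{-1}\bigl(b_{ij}\,dt+[Z,Y_{ij}]\,dW_i\bigr),
 \label{eq:entry}
\end{equation}
with $b_{ij}=[V_i,Y_{ij}]+\frac12[Z,[Z,Y_{ij}]]$. Since $\int p_\tau\,dt\le1$, all moments of $\sup J_i^{\pm1}$ are bounded uniformly in the state, $\tau$ and $g\le\bar g$. Since $\int p_\tau^2\,dt\le C/\tau$, the Burkholder inequality gives
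\begin{equation}
 \|\xi_{ij}\|_{L^q}\le C_q(g+\Gamma+\Gamma^2).
 \label{eq:moments}
\end{equation}
The last term accounts for overlapping pulses. If $Y_{ij}=w_{ij}Z$, only $[f,Y_{ij}]$ survives, and the bound is $C_qg$.

\head{Proof of Theorem 2(a)} Use the blocks of Lemma 1. Let $\omega$ be a $k$-vector transported by (\ref{eq:linear}), with coordinates $\omega_I$ and norm $|\omega|=\max_I|\omega_I|$. Along the given parameter sequence, take any initial vectors with $|\omega(0)|=1$ and any initial states converging to $x\in B^N$. The reference is the trajectory from $x$ with instantaneous pulses $e^{g_*Y_{ij}}$.

Suppose that $j$ alone emits during $[s,s+\tau]$, and that its target $i$ starts at $y$. Put $h_v=e^{g_*\Pi(v)Y_{ij}}$, where $\Pi(v)=\int_0^vp$. The drift $f$ and the noise contribute $O_P(\sqrt\tau)$ on this interval. By Gronwall's inequality, $\phi_i$ and $J_i$ at time $s+\tau v$ equal $h_v(y)$ and $h_v'(y)$ up to $o_P(1)$, uniformly for $v\in[0,1]$. The reference spikes are distinct by Lemma 2. Induction over them shows that, on a fixed time interval, the spike times and target phases converge in probability to those of the reference. With probability tending to one, the pulses do not overlap.

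Apply (\ref{eq:entry}) to one pulse. The $dt$ term is $O_P(g)=o_P(\Gamma)$, because $[Y_{ij},Y_{ij}]=0$. Brownian scaling gives
\begin{align}
 \xi_{ij}&=\Gamma\bigl(\sigma_i\mathcal N_i+o_P(1)\bigr),\nonumber\\
 \sigma_i^2&=\int_0^1p(v)^2\,\bigl(h_v^*[Z,Y_{ij}]\bigr)(y)^2\,dv .
\end{align}
Given the past at time $s$, the $\mathcal N_i$ are independent standard Gaussians. By Lemma 2, a target is either in the interior of $R$, so that $\xi_{ij}=0$ with probability tending to one, or active with $\sigma_i\asymp1$.

Up to the factor $\prod_{i\in I}J_i\asymp1$, the pulse leaves $\omega_I$ unchanged if $j\in I$. If $j\notin I$, it replaces $\omega_I$ by
\[
 \omega_I+\sum_{i\in I}\pm\,\xi_{ij}\,\omega_{I-i+j},
\]
where $I-i+j$ is $I$ with $i$ replaced by $j$. Conditionally on the past, the leading part of the sum is one Gaussian variable. So (\ref{eq:anti}) yields
\[
 |\omega_I^+|\asymp\max\Bigl(|\omega_I^-|,\ \Gamma\max_i|\omega_{I-i+j}^-|\Bigr),
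\]
where $i$ runs over the active targets of $j$ in $I$. This is the token game, with a factor $\Gamma$ for each move. Between pulses each coordinate changes by a factor $\asymp1$. Hence, for fixed $t\ge T$,
\begin{equation}
 |\omega(t)|\asymp\max_I|\omega_I(0)|\,\Gamma^{H_I(t)} .
\end{equation}

As in Lemma 5, the variable $X=\log|\omega(S_1)|/\log\Gamma$ lies between $H^-(T)$ and $H^+(T)+C(1+S_1-T)$, up to $o_P(1)$. The bound (\ref{eq:moments}) controls the propagator of each window and its inverse, because $(1+\xi)^{-1}=1-\xi$. With the exponential tail of $S_1$, this bounds $X$ in $L^2$. Lemma 3 and compactness then give
\[
 |\E X-\rho_kT|\le C
\]
far enough along the sequence, uniformly in $\phi(0)\in B^N$ and $\omega(0)$. Here $C$ is independent of $T$.

For such parameters, apply the martingale strong law over successive blocks. All limit points of $\log|\omega(S_n)|/(n\log\Gamma)$ are within $C$ of $\rho_kT$, and those of $S_n/n$ lie in $[T,T+C]$. This holds for every initial state and every nonzero $\omega(0)$. By the multiplicative ergodic theorem \cite{arnold}, $\lambda_1+\dots+\lambda_k$ is the largest growth rate of the coordinate $k$-vectors. Therefore
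\[
 \lambda_1+\dots+\lambda_k=\bigl(\rho_k+O(1/T)\bigr)\log\Gamma .
\]
Letting $T\to\infty$ and taking differences proves (\ref{eq:spectrum}).\done

\head{Proof of Theorem 2(b) and (c)} If the positivity claim failed, there would be a sequence with $g\le\bar g$, $\Gamma\to\infty$ and $\lambda_1\le0$. Along a subsequence $g$ converges, and this contradicts part (a) because $\rho_1>0$.

For negativity, let $\Gamma\to0$ in case (b), or $g\to0$ in case (c), with $\tau$ arbitrary. In both cases $g\to0$, and $\xi\to0$ in every $L^q$. The phases and the $J_i$ converge in probability to their uncoupled values, uniformly in the initial state. Let $D_T$ be the propagator of (\ref{eq:linear}) over the time $T$ of (\ref{eq:contract}). The moment bounds give $\sup_x\E\log\|D_T\|\le-1$ eventually. By subadditivity, $\lambda_1\le-1/T$.\done

Equation (\ref{eq:linear}) shows why a comparison of input variances cannot locate the transition for non-commuting pulses. The input contracts each oscillator through the first line, but it also drives the growth through the last. Increasing its amplitude never restores a reliable phase for instantaneous pulses.

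A form of the universality proposed in Ref.~\cite{tf} does hold. The coefficients in (\ref{eq:spectrum}) depend on the oscillators only through the statistics of the raster and the refractory time. For $g_*=0$ the raster consists of independent renewal processes. For two oscillators, $\rho_1$ is the rate of alternations among the spikes that find the partner active, and the two exponents are asymptotic to $\pm\rho_1\log\Gamma$. The rate $\rho_1$ also sets the horizon (\ref{eq:horizon}), which grows only as the logarithm of the number of digits to which the initial state is repeated.

Strong connectivity enters Theorem 1(b) only through the linear growth of $\E H^-$ for one token. For this it is enough that every oscillator has a target. Repeatedly deleting oscillators without targets leaves an autonomous subnetwork of this kind whenever there is a directed cycle. So the conclusion holds for any such network, provided the initial states differ on that subnetwork.

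Several questions remain. Our constants are not uniform in $N$, and we have not shown that $\lambda_1$ changes sign only once between $c\sqrt\tau$ and $C\sqrt\tau$. The precision $\epsilon_*$ may be very fine. The heuristic balance $\eta\sim|\kappa|\sqrt\eta$ suggests a jitter of order $g^2$ for conductance pulses and $g^4$ for the rule $\phi+gZ(\phi)$, but we have not proved this. Colored inputs and response curves that change sign are not covered. Neither is the quadratic integrate-and-fire neuron, whose response vanishes at a single phase. Its voltage jumps commute with additive noise, so our results do not conflict with the simulations of Ref.~\cite{tf}.

To conclude, in the networks considered here weak coupling preserves the reliability of single oscillators when the pulses commute with the input. Non-commuting instantaneous pulses destroy it at every strength, even for two oscillators. A finite pulse width restores a negative exponent, among bounded couplings, only up to $g$ of order $\sqrt\tau$. Far beyond that scale, the growth of errors is fixed by how often they can be relayed along the spike raster.

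\end{document}
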